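# The Memory Cost of Not Knowing the Atmosphere

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with $n$ states of mind chooses repeatedly between a safe action and an uncertain action whose success probability is either $p_0$ or $p_1>p_0$. She cannot randomize, but she observes a payoff-irrelevant atmosphere, drawn independently in each period from a distribution with full support on the integers. If her rule may depend on this distribution, her long-run frequency of wrong choices has the Hellman–Cover exponent in $n$. We ask what she loses when one sequence of rules must serve every distribution. We show that the exponent is unchanged if and only if $p_0+p_1=1$. For every pair $(p_0,p_1)$, we determine the proportional increase in required memory within universal constant factors. We also find the best exponent to first order as $\min\{p_0,1-p_1\}\to0$. In particular, as $p_1\to0$, ignorance of the distribution multiplies the required number of states by $(1+o(1))\log_2(1/\sqrt{p_0p_1})$.

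**JEL Classification Numbers:** D80, D81, D83.

**Key Words:** Learning, Atmosphere, Finite Memory, Randomization, Spanning Trees.

# 1. Introduction

This paper measures the value of knowing the distribution of a signal that says nothing about payoffs.

In the bandit problem of Matsushima (1998), a decision maker experiments when the atmosphere in society is merry enough. She tosses no coin of her own, so the atmosphere serves as her random device. In his closing section, Matsushima considers a *sophisticated learner*, who knows the distribution of the atmosphere and tunes her rule to it. He contrasts her with an ordinary learner, whose rule is fixed in advance.

We ask how many more states of mind the ordinary learner needs in order to do as well as the sophisticated one. We allow all deterministic, time-invariant, finite-state rules, and let the success probability of the uncertain action take one of two values $p_0<p_1$. Performance is the exponential rate at which the frequency of wrong choices falls with the number of states.

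The answer depends on the asymmetry of the problem. If $p_0+p_1=1$, the two learners have the same rate. In every other case the ordinary learner needs a positive fraction more states. We determine this fraction within universal constant factors for all pairs. We also obtain the sharp asymptotic rate as $\min\{p_0,1-p_1\}\to0$.

The reason is that a random device does two jobs. It supplies *rare events*, which let the decision maker keep an opinion for a long time. It also supplies *known odds*, which let her favor one opinion by the right amount. An unknown atmosphere does the first job with a vanishing fraction of the states. The second job takes a positive fraction, and when successes are rare it costs asymptotically one state for each factor of two.

The closest earlier work is on finite-memory testing. Hellman and Cover (1970) found the optimal error when any randomization is available. Cover and Hellman (1970) treated a bandit version, and Wilson (2014) developed the economic implications of bounded memory. Hellman and Cover (1971) and Berg, Ordentlich and Shayevitz (2020) showed that having no random device can be very costly. Our decision maker lies between these cases. The lower bound on the error in Berg et al. rests on transition probabilities being bounded away from zero, which fails here. Managoli and Prabhakaran (2026) let the distribution of the informative samples be uncertain, but keep a perfect random device.

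Simulating known odds from an unknown source goes back to von Neumann (1951). Mossel and Peres (2005) characterized what a finite automaton can simulate from a coin of unknown bias, and asked how many states it needs. A bound for simulation alone would not settle our question, because the same states may record evidence and generate odds. Our construction uses states in both ways, and our converse allows for any such sharing.

Sections 2 and 3 describe the problem and the rules. Section 4 states the main theorem, and Section 5 proves it. Section 6 returns to the sophisticated learner.

# 2. Bandit Problem

In period $t$, the decision maker sees an integer *context* $c(t)$, which represents the atmosphere. She then takes the safe action $S$ or the uncertain action $U$. Action $U$ pays $1$ with probability $p$ and $-1$ otherwise. Contexts have a distribution $f$ with $f(c)>0$ for every integer $c$. All contexts and payoff draws are independent.

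The probability $p$ is either $p_0$ or $p_1$, where $0<p_0<p_1<1$. The safe payoff lies strictly between $2p_0-1$ and $2p_1-1$. Thus $S$ is efficient under $p_0$, and $U$ under $p_1$. Matsushima's safe payoff of zero corresponds to $p_0<\frac12<p_1$.

Logarithms are natural unless a base is shown. We write $z^+=\max\{z,0\}$, $z^-=\max\{-z,0\}$, and

$$\theta=\log\frac p{1-p},\qquad \theta_i=\log\frac{p_i}{1-p_i}.$$

# 3. Learning Rule

A *learning rule* $\Gamma$ consists of a finite set $X$ of states of mind, an initial state $x_0$, an action map $a(x,c)\in\{S,U\}$, and an updating map $\tau(x,c,v)\in X$. Here $v=\pm1$ is the payoff draw of the uncertain action. If $a(x,c)=S$, this draw is not observed, and $\tau(x,c,v)$ must not depend on $v$. Matsushima's basic rules are the special case in which $U$ is chosen when $c\le x$, and each observed payoff is added to $x$ between two barriers.

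The long-run frequency of the uncertain action is

$$\Lambda(p,f,\Gamma)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr(U\text{ is chosen in period }t).$$

Consider sequences $(\Gamma_n)$ in which $\Gamma_n$ has $n$ states, some of which may be unreachable. The sequence may depend on $p_0$ and $p_1$.

**Definition:** The sequence *attains rate $r$ at $f$* if, for all large $n$,

$$\max\{\Lambda(p_0,f,\Gamma_n),\,1-\Lambda(p_1,f,\Gamma_n)\}\le e^{-rn}.$$

The *sophisticated rate* $E(f)$ is the supremum of the rates that some sequence attains at $f$. The *ordinary rate* $E$ is the supremum of the rates that a single sequence attains at every $f$.

# 4. The Main Theorem

We use three indices:

$$\Delta=\frac{\theta_1-\theta_0}2,\qquad \alpha=\frac{|\theta_0+\theta_1|}2,\qquad m=\Delta-\alpha=\min\{\theta_1,-\theta_0\}.$$

The index $\Delta$ measures the separation of the hypotheses, and $\alpha$ measures their asymmetry. The index $m$ is large when payoffs are nearly conclusive under both hypotheses.

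**Lemma 1:** $E(f)=\Delta$ *for every $f$.*

This benchmark is essentially due to Hellman and Cover (1970). They proved that any randomized $n$-state tester has long-run error at least $1/(1+e^{(n-1)\Delta})$ under one of the two hypotheses, even if it sees every payoff draw. Hence $E(f)\le\Delta$. We check in Section 5 that every known $f$ supplies enough randomness for equality.

Define the *memory multiplier* $\kappa=\Delta/E$. On the exponential scale, the ordinary learner needs $\kappa$ times as many states as the sophisticated learner to reach the same error.

**Theorem 2:**

(i) *For all $0<p_0<p_1<1$,*

$$\frac1{40}\cdot\frac{\alpha}{1+m^+}\;\le\;\kappa-1\;\le\;3\cdot\frac{\alpha}{1+m^+}.$$

(ii) *Along any sequence of pairs with $\min\{p_0,1-p_1\}\to0$,*

$$E=(1+o(1))\,\frac{\Delta}{\max\{\Delta,\alpha\}}\,\log(2+e^m).$$

Both sides of the theorem hold in a stronger form. The rules that give the lower bounds on $E$ work uniformly in $f$, and they experiment infinitely often. The upper bounds on $E$ hold even if payoff draws are observed in safe periods, and even if $f$ is known to belong to the family

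$$f_\lambda(c)\propto e^{-\lambda|4c-1|},\qquad\lambda>0.$$

Matsushima's tail index for $f_\lambda$ is $\beta=e^{-4\lambda}$. So ignorance of $\beta\in(0,1)$ alone is enough to force these bounds.

The following consequences are immediate.

**Corollary 3:**

(i) $\kappa=1$ *if and only if $p_0+p_1=1$.*

(ii) *For fixed $p_1$, $E\to\log\dfrac{2-p_1}{1-p_1}$ as $p_0\to0$.*

(iii) *As $p_1\to0$, $\kappa=(1+o(1))\log_2\dfrac1{\sqrt{p_0p_1}}$, uniformly in $p_0<p_1$.*

# 5. Proof of the Main Theorem

Exchanging the two payoffs and the two actions replaces $(\theta_0,\theta_1)$ by $(-\theta_1,-\theta_0)$ and preserves the three indices. Our upper bounds never use the restriction on updating in safe periods, so they are invariant under this exchange. We will also give the mirror image of our construction. We may therefore assume $\theta_0+\theta_1\le0$, so that

$$\theta_1=m,\qquad\theta_0=-\Delta-\alpha.$$

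Put $\psi(\theta)=\log(2+e^\theta)$. Put $\chi(m)=\log4$ for $m\ge0$, and

$$\chi(m)=\min\Big\{\log4,\ \inf_{0<\nu<1}\frac1{1-\nu}\log\frac2{1-e^{\nu m}}\Big\}\quad\text{for }m<0.$$

Note that $\chi(m)\to\log2$ as $m\to-\infty$. The theorem rests on two propositions.

**Proposition 4:** *Let $s=2\alpha/(2\alpha+\psi(\theta_0)+\psi(\theta_1))$. Then*

$$E\ge(1-s)m+s\psi(m)\ge(1-s)\Delta.$$

**Proposition 5:** *If one sequence attains $r>0$ at every $f_\lambda$, then*

$$r\alpha\le(\Delta-r)(12+10m+18\alpha),\tag{1}$$

$$r(m^++\alpha)\le\Delta\,(m^++\chi(m)),\tag{2}$$

$$r\le\psi(m)+\frac{m^-}{|\theta_0|}\log3.\tag{3}$$

**Proof of Theorem 2:** Proposition 4 gives

$$\kappa-1\le\frac{2\alpha}{\psi(\theta_0)+\psi(\theta_1)}\le\frac{2\alpha}{\log2+m^+}\le\frac{3\alpha}{1+m^+}.$$

If $\alpha\le3/2$, then (1) gives $\kappa-1\ge\alpha/(39+10m^+)$. If $\alpha\ge3/2$, then (2) gives $\kappa-1\ge(\alpha-\log4)/(m^++\log4)$. In each case the bound is at least $\alpha/(40(1+m^+))$. This proves (i).

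In (ii) we have $\theta_0\to-\infty$. Passing to subsequences, we may assume that $m$ has a limit in $[-\infty,\infty]$.

Suppose the limit is not $-\infty$. Then $\Delta/\max\{\Delta,\alpha\}\to1$, and (3) gives $E\le\psi(m)+o(1)$. Proposition 4 gives

$$E\ge\psi(m)-(1-s)(\psi(m)-m).$$

The last product tends to zero, because $s\to1$ if the limit of $m$ is finite, and $\psi(m)-m\to0$ if it is $+\infty$. Since $\psi\ge\log 2$, the claim follows.

Suppose $m\to-\infty$. Then $\alpha>\Delta$, $\alpha\to\infty$, and both $\psi(\theta_i)$ tend to $\log2$. Proposition 4 and (2) give

$$(1-s)\Delta\le E\le\Delta\chi(m)/\alpha.$$

Both bounds equal $(1+o(1))(\Delta/\alpha)\log2$.

**Q.E.D.**

We now construct the rules for Proposition 4 out of *blocks*. A block is a finite set of states with a first state, a last state, and deterministic moves that make it an irreducible Markov chain. It has a *class*, either the even or the odd integers, and it moves only in contexts of its class. Its *gain* is the logarithm of the ratio of the stationary weight of its last state to that of its first.

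We join blocks of alternating classes in a line, identifying the last state of each with the first state of the next. The moves at a shared state do not conflict. A measure that is stationary on each block is stationary on the line, because net flows add. Hence gains add.

A *core* is such a line whose first and last blocks have even class. The next lemma obtains the sticky end states of Hellman and Cover without knowledge of $f$.

**Lemma 6:** *Let a core have stationary measure $\pi$ and end states $x',x''$, in either order. By adding $2K$ states, one obtains an irreducible learning rule such that, for every $p$ and $f$,*

$$\frac\Lambda{1-\Lambda}=\frac{\pi(x'')}{\pi(x')}+\frac{\pi(\mathrm{core})}{W\pi(x')}\quad\text{for some }W\ge K^K.$$

**Proof:** A *clock* is a block of odd class with states $0,\dots,K$. State $j<K$ moves to $j+1$ in context $2j+1$, and to $0$ in every other odd context. State $K$ moves to $0$ in every odd context. Its stationary weights satisfy

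$$\frac{\pi_K}{\pi_0}=\prod_{j=1}^K\frac{f(2j-1)}{f(\mathrm{odd})}\le K^{-K},$$

by the inequality of arithmetic and geometric means. Let $W=\sum_{j<K}\pi_j/\pi_K$.

Attach one clock to $x'$ and another to $x''$, each by its state $K$. Choose $S$ in the $K$ new states attached to $x'$, and $U$ everywhere else. Clocks ignore payoffs, so this is a learning rule. The safe states have weight $W\pi(x')$, and the others have weight $W\pi(x'')+\pi(\mathrm{core})$.

**Q.E.D.**

The next lemma produces a gain that is almost independent of $f$.

**Lemma 7:** *For every $k\ge2$, there is a line of an even number of blocks, beginning with odd class, that has $2k^k+1$ states and gain*

$$2k^k\big(\psi(\theta)+O(1/k)\big).$$

*The line does not depend on $p$ or $f$, and the implied constant depends only on $p$.*

**Proof:** Take sets $A_1\supsetneq\dots\supsetneq A_k\supsetneq A_{k+1}=\emptyset$, where $A_1$ is a class. An *amplifier* has states $0,\dots,k$. In a context belonging to $A_j\setminus A_{j+1}$, every state below $j$ moves to $j$, and state $j$ moves to $0$ if the payoff is $-1$. There are no other moves.

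Let $z_j=f(A_{j+1})/f(A_j)$ and $P_j=\pi_0+\dots+\pi_j$. Balance at state $j\ge1$ gives

$$\pi_j=P_{j-1}\,\frac{1-z_j}{(1-p)(1-z_j)+z_j}.\tag{4}$$

Thus $\log(P_j/P_{j-1})$ is a smooth function of $z_j\in[0,1]$. Its value at $0$ is $\log(1+\frac1{1-p})=\psi(\theta)$. Since $\pi_k=P_{k-1}/(1-p)$, the gain is

$$k\psi(\theta)+O\Big(1+\sum_{j<k}z_j\Big).$$

For $u\in\{0,\dots,k^{k-1}-1\}$ and $\epsilon\in\{1,0\}$, use the amplifier with

$$A_j=\{2i+\epsilon:\ i\equiv u \pmod{k^{j-1}}\},\qquad 1\le j\le k.$$

Join these $2k^{k-1}$ amplifiers with alternating $\epsilon$. For $j<k$ and a given $A_j$, the set $A_{j+1}$ runs equally often through the $k$ parts of a partition of $A_j$. So the average of $z_j$ over $u$ is exactly $1/k$, whatever $f$ is. Summing the gains proves the lemma.

**Q.E.D.**

**Proof of Proposition 4 and Lemma 1:** A *walk* is a block of even class with states $0,\dots,N$. It moves one step up after payoff $1$ and one step down after payoff $-1$, whenever this is possible. State $j$ has stationary weight proportional to $e^{j\theta}$, so the gain is $N\theta$.

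Let $K=\lceil n/\sqrt{\log n}\rceil$, and let $k\to\infty$ so slowly that $k^k=o(n)$. Form a core from a walk with $(1-s)n+o(n)$ states, followed by copies of the line in Lemma 7 with $sn+o(n)$ states in all. Choose the sizes so that Lemma 6 yields $n$ states. Take $x'$ to be the first state of the core and $x''$ the last.

By (4), each amplifier satisfies $\pi_j\le\pi_k\le e^{k\psi(\theta)}\pi_0$. Hence $\pi(\mathrm{core})$ is at most $e^{O(n)}$ times the weight of either end. Since $K^K$ grows faster than any exponential in $n$, Lemma 6 gives

$$\frac1n\log\frac\Lambda{1-\Lambda}\longrightarrow(1-s)\theta+s\psi(\theta),\quad\text{uniformly in }f.$$

By the choice of $s$, the limits at $\theta_0$ and $\theta_1$ sum to zero. The limit at $\theta_1=m$ is therefore half their difference, which is at least $(1-s)\Delta$. This proves Proposition 4. For the mirror problem, exchange the two payoffs in the core and exchange $x'$ with $x''$.

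When $f$ is known, replace the amplifiers by two-state blocks. Such a block moves forward in every context of its class and backward in one chosen context. By choosing rare contexts, we can give a pair of these blocks an arbitrarily large known gain $A$. A walk of length $N$ followed by $\lfloor\alpha N/A\rfloor$ pairs has gain $N(\theta+\alpha)+O(1)$. Thus $E(f)\ge\Delta/(1+2\alpha/A)$, and Lemma 1 follows.

**Q.E.D.**

It remains to prove Proposition 5. We first express the odds of the uncertain action by spanning trees.

Fix an $n$-state rule under which both actions can occur, and an odd positive integer $Q$. Form a directed graph on $X\cup\{U,S\}$. For each state $x$ and context $c$, draw three edges from $x$:

- a *plus edge* to $\tau(x,c,1)$, of cost $|4c-1|$;
- an edge to $\tau(x,c,-1)$, of cost $|4c-1|$;
- a *stopping edge* to $a(x,c)$, of cost $|4c-1|+Q$.

Add edges of cost zero from $U$ and from $S$ to $x_0$. The numbers $|4c-1|$ are distinct and odd, so the graph has the following property.

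**(D)** At each state, the plus edges have distinct integer costs, and so do all the other edges taken together.

Give edge $e$ the weight

$$w(e)=\exp\big(\theta\,\mathbf 1\{e\text{ is plus}\}-\lambda\operatorname{cost}(e)\big),$$

and consider the continuous-time chain with these rates. Write $\underline e$ and $\overline e$ for the tail and head of $e$. Let $h(v)$ be the probability of reaching $U$ before $S$ from $v$, and let $h_0=h(x_0)\in(0,1)$.

Until it stops, the jump chain follows the rule under $(p,f_\lambda)$. Its stopping probability is the same at every state and tends to zero as $Q\to\infty$. So $h_0$ is an Abel mean of the probabilities of choosing $U$, and

$$h_0\to\Lambda(p,f_\lambda,\Gamma)\quad\text{as }Q\to\infty.\tag{5}$$

A *$v$-tree* is a spanning tree directed toward $v$. Its weight is the product of its edge weights, and its cost is the sum of its edge costs. Let $Z_v$ be the total weight of the $v$-trees. We use two classical facts. First, $(Z_v)$ is a stationary measure of the chain (Freidlin and Wentzell (1984, Chapter 6)). Second, by the matrix-tree theorem, $Z_v$ is the determinant of the Laplacian with row and column $v$ deleted. The first fact gives

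$$L(\theta,\lambda):=\log\frac{h_0}{1-h_0}=\log\frac{Z_U}{Z_S}.$$

For $v\in\{U,S\}$, let $C_v$ be the least cost of a $v$-tree, and put $\Phi_v=\log Z_v+\lambda C_v$. Then

$$L=\Phi_U-\Phi_S+\lambda M,\qquad M=C_S-C_U.\tag{6}$$

The number $M$ does not depend on $\theta$ or $\lambda$.

Primes will denote derivatives in $\theta$. The derivative $\Phi_v'$ is the mean number of plus edges in a $v$-tree drawn in proportion to its weight, so it lies in $[0,n]$. With $D=n-L'$, we get

$$|L'|\le n,\qquad 0\le\Phi_S'\le D.\tag{7}$$

The next lemma says that when the weights at each vertex are well separated, all trees together are only exponentially heavier than the heaviest one.

**Lemma 8:** *Consider a directed graph with a root, $b$ other vertices, and positive summable edge weights. Suppose that, for every non-root vertex and every $t>0$, its outgoing edges of weight at most $t$ have total weight at most $At$. Then the total weight of the trees directed toward the root is at most $(2A)^b$ times the largest weight of such a tree.*

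**Proof:** Assume a tree exists, and scale the weights to be at most one. We use the duality theorem for minimum arborescences of Edmonds (1967) and Fulkerson (1974), applied after keeping the heaviest of any parallel edges. It provides a family $\mathcal L$ of nonempty sets of non-root vertices, any two nested or disjoint, and numbers $y_I>0$ for $I\in\mathcal L$, such that

$$\sum_{I:\ e\text{ leaves }I}y_I\le-\log w(e)\ \text{ for every edge }e,\qquad\sum_Iy_I=-\log\max_Tw(T).$$

A *selection* chooses $\phi(I)\in I$ for each $I\in\mathcal L$, subject to $\phi(I)=\phi(I')$ whenever $\phi(I')\in I\subset I'$.

Adding the singletons to $\mathcal L$ gives a forest under inclusion, with $b$ leaves. A selection is determined by choosing, for each non-singleton $I$, one of its $d_I$ children. So the number of selections is at most $\prod d_I\le2^{\sum(d_I-1)}\le2^b$.

Every tree admits a selection such that the tree edge from $\phi(I)$ leaves $I$, for each $I$. To find it, work from larger sets to smaller ones. Keep the parent's selected vertex if it lies in $I$, and otherwise select any vertex whose tree edge leaves $I$.

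In a tree that admits $\phi$, the edge from $x$ has weight at most $t_x=\exp(-\sum_{I:\phi(I)=x}y_I)$. All such trees together weigh at most $\prod_xAt_x=A^b\max_Tw(T)$.

**Q.E.D.**

Write

$$B=\frac{1+e^\theta}{1-e^{-\lambda}}.$$

Let $v\in\{U,S\}$, and suppose that a plus edge is prescribed at each of $n-b$ states. The $v$-trees containing these edges have total weight at most

$$e^{(n-b)\theta}(2B)^be^{-\lambda C_v}.\tag{8}$$

To see this, contract the prescribed edges and the edge from the other action vertex. Fix which of the $b$ remaining states use plus edges. By (D), Lemma 8 applies to the weights $e^{-\lambda\operatorname{cost}}$ with $A=1/(1-e^{-\lambda})$. Summing over the choices of states contributes the factor $(1+e^\theta)^b$.

Taking $b=n$ for the upper bound, and one least-cost tree for the lower bound, we obtain

$$-n\theta^-\le\Phi_v\le n\log(2B).\tag{9}$$

For the ratio $Z_U/Z_S$, the factor $2B$ can be improved to $1+B$, which matches the amplifier as $\lambda\to\infty$. Let $\hat w$ be the weights with $\theta$ replaced by $\min\{\theta,0\}$. Let $\hat Z_v$ be the largest $\hat w$-weight of a $v$-tree, and put $\hat L=\log(\hat Z_U/\hat Z_S)$. The proof below combines the max-algebra tree theorem (see Benek Gursoy et al. (2012)) with a sorting argument like that of Berg et al. (2020, Lemma 3).

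**Lemma 9:** *If $\lambda\ge2\theta^-$, then $|L-\hat L|\le(n+1)\log(1+B)$.*

**Proof:** Unreachable states contribute factors that cancel in both ratios, so we delete them.

We have $w\ge\hat w$. Moreover, at any vertex, the edges with $\hat w\le t$ have total $w$-weight at most $Bt$. For $\theta\ge0$, this follows directly from (D). For $\theta<0$, the weights at a state are distinct terms of a sequence whose successive ratios alternate between $e^\theta$ and $e^{-\lambda-\theta}\le e^\theta$, which gives the same bound.

Let $I$ be a nonempty proper set of vertices. The stationary flows into and out of $I$ are equal for the chain with rates $\hat w^\nu$. Taking $\nu$-th roots and letting $\nu\to\infty$ gives

$$\max_{e\text{ leaves }I}\hat Z_{\underline e}\,\hat w(e)=\max_{e\text{ enters }I}\hat Z_{\underline e}\,\hat w(e)=:\mu>0.$$

Order the vertices so that the ratios $q_v=Z_v/\hat Z_v$ increase, and let $I$ consist of the first $j$. For the rates $w$, the flow into $I$ is at least $q_{j+1}\mu$. The flow out of $I$ is at most $B\mu(q_1+\dots+q_j)$. Hence

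$$q_1+\dots+q_{j+1}\le(1+B)(q_1+\dots+q_j).$$

There are at most $n+2$ vertices, so $q_U$ and $q_S$ differ by a factor of at most $(1+B)^{n+1}$.

**Q.E.D.**

These bounds do not exclude $\kappa=1$ when the asymmetry is small. For that case we must show that a rule with small $D$ has almost no room left for generating odds.

Run the chain from $x_0$ until it reaches $U$. Let $G(x)$ be the expected time spent at $x$, divided by $1-h_0$. For edges from states, put

$$J(e)=G(\underline e)w(e),\qquad\sigma(e)=J(e)\big(h(\overline e)-h(\underline e)\big).$$

By renewal at $S$, the expected time at $x$ before the first visit to $\{U,S\}$ is $h_0(1-h_0)G(x)$. Differentiating the equations $\sum_{\underline e=x}w(e)(h(\overline e)-h(x))=0$, $x\in X$, therefore gives

$$L'=\sum_{e\text{ plus}}\sigma(e).\tag{10}$$

For $Y\subseteq X$, let $\xi_e$ be the first point of $Y\cup\{U\}$ visited by the chain started at $\overline e$, possibly $\overline e$ itself. The function $h$ is harmonic on $X$ and increases along the edge from $S$. So it is a submartingale along the chain stopped at $U$, and $\mathbb E\,h(\xi_e)\ge h(\overline e)$.

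The next lemma is a form of Doob's upcrossing argument.

**Lemma 10:** *For every $Y\subseteq X$ and $t\in[0,1]$,*

$$\sum_{e:\ \underline e\in Y,\ h(\underline e)\le t}J(e)\,\mathbb E\big(h(\xi_e)-t\big)^+\le1.$$

**Proof:** Watch the jump chain only at its visits to $Y\cup\{U\}$. Then $(h-t)^+$ is a bounded submartingale. Its initial mean is at least $(h_0-t)^+$ and its final value is $1-t$, so its total expected increase is at most $1-h_0$. Steps from states with $h\le t$ contribute $1-h_0$ times the displayed sum. Steps from other states contribute a nonnegative amount.

**Q.E.D.**

The last lemma is the main step. When $D$ is small, most states have one dominant plus edge, and the trees using all these edges carry much of $Z_U$.

**Lemma 11:** *If $\lambda\ge3$, then*

$$\Phi_U\le n\theta+(12+8\theta^-)(D+ne^{-\lambda}).$$

**Proof:** *Step 1: dominant edges.* List the states as $x_1,\dots,x_n$ in nondecreasing order of $h$. Let $\mathcal E_i$ be the set of plus edges from $x_i$ that strictly increase $h$, and put

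$$d_i=1-\sum_{e\in\mathcal E_i}\sigma(e),\qquad d_{n+1}=0,\qquad\delta(x_i)=d_i+d_{i+1}+e^{-\lambda}.$$

Lemma 10 with $Y=X$ and $t=h(x_i)$ gives $d_i\ge0$. Equation (10) gives $\sum d_i\le D$. Hence

$$\sum_x\delta(x)\le2D+ne^{-\lambda}.\tag{11}$$

Call $x$ *good* if $\delta(x)\le1/4$, and *bad* otherwise. The state $x_n$ is bad, since $d_n=1$.

Let $x_i$ be good. Every $e\in\mathcal E_i$ has $h(\overline e)\ge h(x_{i+1})$. In Lemma 10 with $Y=X$ and $t=h(x_{i+1})$, the edges of $\mathcal E_{i+1}$ contribute $1-d_{i+1}$. Therefore

$$\sum_{e\in\mathcal E_i}J(e)\big(h(\overline e)-h(x_{i+1})\big)\le d_{i+1},$$

and so

$$\big(h(x_{i+1})-h(x_i)\big)\sum_{e\in\mathcal E_i}J(e)\ge1-d_i-d_{i+1}.$$

By (D), the cheapest edge $e\in\mathcal E_i$ accounts for at least the fraction $1-e^{-\lambda}$ of the last sum. Thus $\sigma(e)\ge1-\delta(x_i)$. We call this edge *dominant*.

*Step 2: trees containing all dominant edges.* Now let $Y=\{y_1,\dots,y_l\}$ be the good states in the same order, with dominant edges $e_j$ and $\delta_j=\delta(y_j)$. Put $y_{l+1}=U$ and $\delta_{l+1}=0$, and define

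$$V_j=\{y_{j+1},\dots,y_{l+1}\},\qquad\eta_j=h(y_{j+1})-h(y_j),$$

$$\varepsilon_j=\sum_{\underline e=y_j}w(e)\Pr\nolimits_{\overline e}(\text{reach }V_j\text{ before }y_j),\qquad\rho_j=w(e_j)\Pr(\xi_{e_j}\in V_j).$$

The expected number of excursions from $y_j$ that reach $V_j$ before returning is $(1-h_0)G(y_j)\varepsilon_j$. Watched on $Y\cup\{U\}$, each contains a step from $\{y_1,\dots,y_j\}$ into $V_j$. Lemma 10 at $t=h(y_j)$ gives

$$G(y_j)\varepsilon_j\eta_j\le1.\tag{12}$$

For every $\xi\in Y\cup\{U\}$,

$$h(\xi)-h(y_j)\le\eta_j\mathbf 1\{\xi\in V_j\}+\big(h(\xi)-h(y_{j+1})\big)^+.$$

Put $\xi=\xi_{e_j}$, take expectations, and multiply by $J(e_j)$. This gives

$$1-\delta_j\le G(y_j)\rho_j\eta_j+J(e_j)\,\mathbb E\big(h(\xi_{e_j})-h(y_{j+1})\big)^+.$$

The last term is zero for $j=l$. For $j<l$, it is at most $\delta_{j+1}$, because $e_{j+1}$ contributes at least $1-\delta_{j+1}$ in Lemma 10 at $t=h(y_{j+1})$. Together with (12), this yields

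$$\rho_j\ge(1-\delta_j-\delta_{j+1})\,\varepsilon_j\ge4^{-\delta_j-\delta_{j+1}}\varepsilon_j,\tag{13}$$

where we used $1-z\ge4^{-z}$ on $[0,\frac12]$.

Let $Z^*$ be the weight of the $U$-trees that contain every dominant edge. Let $\Pi$ be the principal minor of the Laplacian on the bad states and $S$. Compute the determinant $Z_U$ by eliminating these vertices first, and then $y_1,y_2,\dots$ in turn. Each Schur complement is the reduced Laplacian of the chain watched on the remaining vertices. So the pivot at $y_j$ is $\varepsilon_j$, and $Z_U=\Pi\prod_j\varepsilon_j$.

Next delete all non-dominant edges from the good states. This changes neither $\Pi$ nor the laws of the $\xi_{e_j}$. Hence $Z^*/\Pi$ is the total weight of the $U$-trees on $Y\cup\{U\}$ with rates $w(e_j)\Pr(\xi_{e_j}=\cdot)$. Any choice in which each $y_j$ points into $V_j$ is such a tree. Therefore $Z^*\ge\Pi\prod_j\rho_j$, and (13) gives

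$$\log Z_U\le\log Z^*+(\log16)\sum_{x\text{ good}}\delta(x).$$

*Step 3: counting.* The number $b$ of bad states is at most $4\sum_{x\text{ bad}}\delta(x)$. For $\lambda\ge3$, we have $\log(2Be^{-\theta})\le\frac32+\theta^-$. Applying (8) to $Z^*$ and using $\log16<6$, we obtain

$$\Phi_U\le n\theta+(6+4\theta^-)\sum_x\delta(x).$$

The lemma follows from (11).

**Q.E.D.**

**Proof of Proposition 5:** For large $n$, both actions can occur under $\Gamma_n$. If $\theta_1<0$, put $\omega=\theta_1/\theta_0$. We use only the countably many values $\lambda=2^j$ and, if $\theta_1<0$, $\lambda=\omega2^j$, where $j\ge1$. By (5) and a diagonal choice of $Q=Q_n$, we may arrange that, at each of these values,

$$\liminf_n\frac{L(\theta_1,\lambda)}n\ge r,\qquad\limsup_n\frac{L(\theta_0,\lambda)}n\le-r.\tag{14}$$

Below, $C$ denotes constants that depend only on $p_0$ and $p_1$. By (6), (9) and (14), $\limsup_n M/n\le C/2^j$ for every $j$. Hence

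$$\limsup_nM/n\le0.\tag{15}$$

*Step 1: inequality (3).* If $\theta_1\ge0$, then $\hat L(\theta_1,\lambda)=\lambda M$. Lemma 9 and (15) give $r\le\log(1+B)$ at $\theta_1$, and this tends to $\psi(m)$ as $\lambda\to\infty$.

If $\theta_1<0$, then $\hat L(\theta_1,\omega\lambda)=\omega\hat L(\theta_0,\lambda)$. Apply Lemma 9 at both points, and let first $n$ and then $\lambda$ tend to infinity. We get

$$r\le\psi(\theta_1)+\omega\big(\psi(\theta_0)-r\big)\le\psi(m)+\omega\log3.$$

*Step 2: two differential inequalities.* Let $\theta\in[\theta_0,\theta_1]$ and $\lambda\ge\max\{3,2|\theta_0|\}$. Let $H_v$ be the entropy of a $v$-tree drawn in proportion to its weight, and put $R_v=-\lambda\,\partial\Phi_v/\partial\lambda\ge0$. Direct calculation gives

$$\Phi_v-\theta\Phi_v'=H_v-R_v.$$

In particular, $\Phi_S-\theta\Phi_S'\ge-R_S$, and by (7), $\Phi_S\ge-\theta^-D-R_S$. Lemma 11 and (6) now yield

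$$L-n\theta\le(12+9\theta^-)(n-L'+ne^{-\lambda})+R_S+\lambda M.\tag{16}$$

By convexity in $\theta$ and (9),

$$\Phi_U-\theta\Phi_U'\le\Phi_U(0,\lambda)\le n\log\frac4{1-e^{-\lambda}}.$$

If $m<0$, any two weights at a state differ by a factor of at least $e^{|m|}$. For $0<\nu<1$, Lemma 8 then applies to $w^\nu$, with $S$ contracted and $A=1/(1-e^{\nu m})$. Shannon entropy is at most Rényi entropy of order $\nu$, so

$$\Phi_U-\theta\Phi_U'\le H_U\le\frac1{1-\nu}\log\sum_T\Big(\frac{w(T)}{Z_U}\Big)^\nu\le\frac n{1-\nu}\log\frac2{1-e^{\nu m}}.$$

Combining these bounds, we have in all cases

$$L-\theta L'\le n\chi(m)-n\log(1-e^{-\lambda})+R_S+\lambda M.\tag{17}$$

*Step 3: removing the error terms.* Convexity in $\lambda$ gives

$$R_S(\theta,\lambda)\le2\big(\Phi_S(\theta,\lambda/2)-\Phi_S(\theta,\lambda)\big).$$

Fix a large integer $i$. By telescoping and (9), $\sum_{j=i+1}^{2i}R_S(\theta,2^j)\le Cn$. So for every $n$, some $j\in\{i+1,\dots,2i\}$ satisfies

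$$\int_{\theta_0}^{\theta_1}R_S(\theta,2^j)\,d\theta\le Cn/i.$$

By (14) and (15), we can choose $n$ so large that $2^{2i}M^+\le n/i$ and the bounds in (14) hold within $1/i$ at all these values of $\lambda$. For this $n$ and the corresponding $j$, put $\ell_i=L(\cdot,2^j)/n$.

The functions $\ell_i$ are 1-Lipschitz and change sign on $[\theta_0,\theta_1]$. Along a subsequence they converge uniformly to a 1-Lipschitz function $\ell$, and their derivatives converge weakly. After division by $n$, the error terms in (16) and (17) are bounded above by functions that tend to zero in $L^1$. Both inequalities are linear in $(L,L')$, so they pass to the limit. Thus $\ell(\theta_0)\le-r$, $\ell(\theta_1)\ge r$, and almost everywhere

$$\ell-\theta\le(12+9\theta^-)(1-\ell'),\qquad\ell-\theta\ell'\le\chi(m).\tag{18}$$

*Step 4: inequalities (1) and (2).* Let $d=\Delta-r$. The function $\ell-\theta$ is nonincreasing, and its value at $\theta_1$ is at least $\alpha-d$. Also $\int_{\theta_0}^{\theta_1}(1-\ell')\le2d$. Integrating the first inequality in (18) gives

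$$\Delta(\alpha-d)\le(12+9\Delta+9\alpha)\,d.$$

Equivalently, $r\alpha\le d(12+10\Delta+8\alpha)$, which is (1).

Finally, fix $t>m^+$. Since $\ell'\le1$, the second inequality in (18) gives $\ell+(t-\theta)\ell'\le t+\chi(m)$. Hence

$$\frac{\ell(\theta)-t-\chi(m)}{t-\theta}$$

is nonincreasing in $\theta$. Comparing its values at $\theta_0$ and $\theta_1$ yields $r(t+\alpha)\le\Delta(t+\chi(m))$. Letting $t\downarrow m^+$ proves (2).

**Q.E.D.**

# 6. Discussion: The Value of Sophistication

Corollary 3(ii) separates three kinds of learner. Fix $p_1>\frac12$ and let $p_0\to0$, so that a single success becomes almost conclusive. The optimal rates have the following limits. The first row is due to Berg et al. (2020, Corollary 1), for a tester who sees every payoff draw.

| Random device | Limit of the optimal rate |
|---|---|
| None | $\log\frac1{1-p_1}$ |
| Atmosphere with unknown distribution | $\log\big(1+\frac1{1-p_1}\big)$ |
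| Atmosphere with known distribution | $\infty$ |

In this limit, an unknown atmosphere adds exactly one to the factor by which each state reduces the error. Knowing its distribution makes that factor unbounded.

Near symmetry the advantage of sophistication is small, but it is of first order. By Theorem 2(i), as the pair approaches a symmetric one, $\kappa-1$ stays between two positive multiples of $|p_0+p_1-1|$.

Two questions remain open. We have not found the exact value of $E$ at a fixed asymmetric pair. Also, our converse uses atmospheres with $\beta$ arbitrarily close to zero, so it does not give the cost of ignorance when $\beta$ is known to lie in a compact subinterval of $(0,1)$.
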